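# The Limiting Distribution Of The Largest Canonical Correlation Coefficients Of Heavy-Tailed Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $r_1\ge r_2\ge\cdots$ be the mean-centered sample canonical correlation coefficients of $n$ i.i.d. observations of two independent random vectors $\mathbf x\in\mathbb R^{p_1}$ and $\mathbf y\in\mathbb R^{p_2}$. Suppose that $p_1/n\to c_1>0$ and $p_2/n\to c_2>0$ with $c_1+c_2<1$, and that $\mathbf x$ and $\mathbf y$ have i.i.d. coordinates with regularly varying tails of indices $\alpha,\beta>0$. It is proved that, in probability,

$$\frac{\log(1-r_1^2)}{\log n}\to-\frac{\big(6-(\alpha\vee2)-(\beta\vee2)\big)_+}{\alpha+\beta}.$$

When $(\alpha\vee2)+(\beta\vee2)<6$, the rescaled gaps $1-r_j^2$ converge to the points of an explicit Poisson process. Thus $1-r_1^2$ is asymptotically Weibull. Moreover, each leading pair of canonical variates concentrates on a single observation. The Poisson limit follows from a theorem that allows arbitrary dependence among the coordinates of each vector and assumes power-law tails for two Mahalanobis distances. For the same dimensions, this theorem also covers Gaussian scale mixtures with regularly varying scales, including multivariate $t$ distributions with any degrees of freedom.

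**Keywords:** Canonical correlation coefficients; Roy's largest root; Heavy tails; Poisson process; Random matrix.

# 1 Introduction

Canonical correlation analysis (CCA) measures the linear dependence between random vectors $\mathbf x\in\mathbb R^{p_1}$ and $\mathbf y\in\mathbb R^{p_2}$. Let $\mathbf X$ and $\mathbf Y$ have the observations $\mathbf x_k$ and $\mathbf y_k$, $k\le n$, as columns, and let $\boldsymbol\Pi=\mathbf I-\frac1n\mathbf 1\mathbf 1^T$. The squares of the sample canonical correlation coefficients $r_1\ge r_2\ge\cdots$ are the eigenvalues of

$$\mathbf S_{xy}=(\mathbf X\boldsymbol\Pi\mathbf X^T)^{-1}\mathbf X\boldsymbol\Pi\mathbf Y^T(\mathbf Y\boldsymbol\Pi\mathbf Y^T)^{-1}\mathbf Y\boldsymbol\Pi\mathbf X^T.$$

The $j$th canonical variates are the corresponding unit vectors $\mathbf u_j,\mathbf v_j\in\mathbb R^n$ in the row spaces of $\mathbf X\boldsymbol\Pi$ and $\mathbf Y\boldsymbol\Pi$, with $\mathbf u_j^T\mathbf v_j=r_j$. These quantities are unchanged by invertible affine maps of $\mathbf x$ and of $\mathbf y$. Roy's test of independence is based on $r_1$.

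For independent Gaussian vectors with dimensions proportional to $n$, Wachter (1980) found the limit of the empirical distribution of the $r_j$. Yang and Pan (2012) showed that i.i.d. entries with two moments give the same limit, and proposed distributional theory and statistical applications as the next steps. For $r_1$, Johnstone (2008) proved the Tracy–Widom law in the Gaussian case. Han, Pan and Yang (2018) extended it to the case where one of the vectors has independent entries with all moments. Yang (2022) proved it when the entries of both vectors have tails $o(v^{-4})$. He also pointed out that the arguments showing failure of the Tracy–Widom law for heavy-tailed covariance matrices do not transfer directly to CCA.

The aim of this paper is to find the null distribution of $r_1$ when both vectors are heavy-tailed. For Wigner and covariance matrices, the largest eigenvalues then follow the largest entries (Soshnikov (2004); Auffinger, Ben Arous and Péché (2009)). Extreme eigenvalues of heavy-tailed sample correlation matrices are studied by Lin, Pan, Zhao and Zhou (2026) and Li, Lin, Liu, Xie and Zhao (2026). In CCA the data are normalized by two full inverse matrices, so one large entry need not have any effect. We show that the leading coefficients come from observations that happen to be outlying in both samples.

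Put $p=p_1+p_2$. Regard $\mathbf x$ and $\mathbf y$ as the vectors $(\mathbf x,0)$ and $(0,\mathbf y)$ of $\mathbb R^p$, and set $\mathbf z_k=\mathbf x_k+\mathbf y_k$ and $\tilde{\mathbf z}_k=\mathbf x_k-\mathbf y_k$. Let $\mathbf Z$ and $\tilde{\mathbf Z}$ have these columns. Let $\bar{\mathbf z}_m$ be the mean of $\mathbf z_1,\dots,\mathbf z_m$, and define

$$\mathbf H_m=\sum_{k\le m}(\mathbf z_k-\bar{\mathbf z}_m)(\mathbf z_k-\bar{\mathbf z}_m)^T,\qquad \mathbf H=\mathbf H_n,\qquad \mathbf D=\boldsymbol\Pi\tilde{\mathbf Z}^T\mathbf H^{-1}\tilde{\mathbf Z}\boldsymbol\Pi .$$

Write $P_*$ and $E_*$ for integration over a new pair $(\mathbf x,\mathbf y)$, the sample being held fixed. The tails of the two Mahalanobis distances are

$$F_m(v)=P_*(\mathbf x^T\mathbf H_m^{-1}\mathbf x>v),\qquad G_m(v)=P_*(\mathbf y^T\mathbf H_m^{-1}\mathbf y>v).$$

Both are set to one if $\mathbf H_m$ is singular. Throughout, "whp" means with probability tending to one.

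**Theorem 1.** *Assume that*

*(a) $(\mathbf x_k,\mathbf y_k)$, $k\le n$, are i.i.d. copies of $(\mathbf x,\mathbf y)$, and $\mathbf x$ is independent of $\mathbf y$. The dimensions and the laws may depend on $n$.*

*(b) There are constants $a,b,\kappa,\delta>0$ and positive sequences $\varepsilon_n,\pi_n,\pi_n'=O(n^{-\delta})$ with $n\pi_n\pi_n'\to\kappa$ such that, for $m=n-1$ and $m=n-2$ and every $w>0$,*

$$F_m(w/\varepsilon_n)/\pi_n\to w^{-a},\qquad G_m(w/\varepsilon_n)/\pi_n'\to w^{-b}\qquad\text{in probability.}$$

*(c) There are constants $\gamma\in(0,1)$ and $C$ such that, with $m_0=\lfloor(1-\gamma)n\rfloor$, whp for all $w\in[(\log n)^{-2},\log n]$,*

$$F_{m_0}(w/\varepsilon_n)\le C\pi_n(w^{-a/2}\vee w^{-2a}),\qquad G_{m_0}(w/\varepsilon_n)\le C\pi'_n(w^{-b/2}\vee w^{-2b}).$$

*Let $T_1<T_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$. Then for every fixed $J$,*

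$$\Big(\frac{1-r_j^2}{\varepsilon_n}\Big)_{j\le J}\Rightarrow\Big(\Big(\frac{T_j}{\kappa C_{a,b}}\Big)^{1/(a+b)}\Big)_{j\le J},\qquad C_{a,b}=\frac{\Gamma(1+a)\Gamma(1+b)}{\Gamma(1+a+b)}.\tag{1.1}$$

*Moreover, for fixed $j$, let $k_j$ be the index of the $j$th largest diagonal entry of $\mathbf D$. Then, in probability,*

$$(1-r_j^2)D_{k_jk_j}\to4,\qquad|\mathbf u_j(k_j)|\to1,\qquad|\mathbf v_j(k_j)|\to1.\tag{1.2}$$

The first step of the proof needs no regularity of the tails. It shows that, up to a logarithmic factor, only doubly outlying observations can bring $r_1$ close to one.

**Proposition 1.** *Assume (a), fix $\gamma\in(0,1)$ and let $m_0=\lfloor(1-\gamma)n\rfloor$. Let $L=L_n\ge1$ be such that $F_{m_0}(L)$, $G_{m_0}(L)$ and $nF_{m_0}(L)G_{m_0}(L)$ tend to zero in probability. Then whp $1-r_1\ge c/(L\log n)$, where $c>0$ depends only on $\gamma$.*

We apply these results to two standard models. In both we assume

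$$p_1/n\to c_1>0,\qquad p_2/n\to c_2>0,\qquad c_1+c_2<1.\tag{1.3}$$

Let $\xi$ and $\zeta$ be fixed real random variables such that $P(|\xi|>v)$ and $P(|\zeta|>v)$ are regularly varying with indices $-\alpha<0$ and $-\beta<0$. Put $a=\alpha/2$ and $b=\beta/2$. For independent positive variables $S,S'$ with $E\log(1+S+S')<\infty$, the system

$$E\frac{\sigma S}{1+\sigma S+\tau S'}=c_1,\qquad E\frac{\tau S'}{1+\sigma S+\tau S'}=c_2\tag{1.4}$$

has a unique positive solution $(\sigma,\tau)$. Indeed, $(\log\sigma,\log\tau)$ is the critical point of the strictly convex, coercive function $E\log(1+e^uS+e^vS')-c_1u-c_2v$.

**Theorem 2.** *Assume (a) and (1.3). Let $\mathbf x$ and $\mathbf y$ be invertible affine images of vectors of i.i.d. copies of $\xi$ and of $\zeta$, respectively. Without loss of generality, $E\xi=0$ if $\alpha>1$, and $E\zeta=0$ if $\beta>1$. Then, in probability,*

$$\frac{\log(1-r_1^2)}{\log n}\to-\frac{\big(6-(\alpha\vee2)-(\beta\vee2)\big)_+}{\alpha+\beta}.\tag{1.5}$$

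*Suppose further that $(\alpha\vee2)+(\beta\vee2)<6$. Choose $\ell_n,\ell_n',\varepsilon_n>0$ with*

$$n\big(1-Ee^{-\xi^2/\ell_n^2}\big)=n\big(1-Ee^{-\zeta^2/\ell_n'^2}\big)=1,\qquad n^3P(\xi^2>\ell_n^2/\varepsilon_n)P(\zeta^2>\ell_n'^2/\varepsilon_n)\to1 .$$

*Put $a_0=a\wedge1$ and $b_0=b\wedge1$. Let $(\sigma,\tau)$ solve (1.4) with $Ee^{-uS}=e^{-u^{a_0}}$ and $Ee^{-uS'}=e^{-u^{b_0}}$. Then (1.1) and (1.2) hold with*

$$\kappa=c_1^{a_0-a}c_2^{b_0-b}\sigma^a\tau^b.$$

**Theorem 3.** *Assume (a) and (1.3). Let $\mathbf x$ and $\mathbf y$ be invertible affine images of $\xi\mathbf g$ and $\zeta\mathbf g'$. Here $\mathbf g,\mathbf g'$ are standard Gaussian vectors, $\xi,\zeta,\mathbf g,\mathbf g'$ are independent, and $P(\xi\zeta=0)=0$. Choose $\varepsilon_n$ with $nP(\xi^2>1/\varepsilon_n)P(\zeta^2>1/\varepsilon_n)\to1$, and let $(\sigma,\tau)$ solve (1.4) with $S=\xi^2$ and $S'=\zeta^2$. Then, for all $\alpha,\beta>0$, (1.1) and (1.2) hold with $\kappa=\sigma^a\tau^b$.*

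**Remark 1.** In Theorem 2 let $\alpha,\beta>2$ and $\alpha+\beta<6$. Let $\xi,\zeta$ have unit variance, with $P(|\xi|>v)\sim C_1v^{-\alpha}$ and $P(|\zeta|>v)\sim C_2v^{-\beta}$. Then $S=S'=1$, and for $v>0$,

$$P\Big(n^{\frac{6-\alpha-\beta}{\alpha+\beta}}(1-r_1^2)>v\Big)\to\exp\Big\{-C_1C_2c_1c_2C_{a,b}\Big(\frac v{1-c_1-c_2}\Big)^{a+b}\Big\}.$$

These entries satisfy the moment condition of Yang and Pan (2012). Nevertheless $r_1\to1$, although the support of Wachter's law ends strictly below one. For multivariate $t$ data with $\alpha$ and $\beta$ degrees of freedom, Theorem 3 shows that $1-r_1^2$ has order $n^{-2/(\alpha+\beta)}$, however many moments exist.

**Remark 2.** The limit (1.1) can be used without knowing the tails. Put $e_j=j\log\frac{1-r_{j+1}^2}{1-r_j^2}$. The ratios $T_j/T_{j+1}$ are independent Beta$(j,1)$ variables, so $e_1,e_2,\dots$ are asymptotically i.i.d. exponential. Hence, for fixed $J$ and $v>0$,

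$$P\Big(\frac{Je_1}{e_2+\cdots+e_{J+1}}>v\Big)\to(1+v/J)^{-J}.$$

This is a heavy-tailed counterpart of the eigenvalue ratio statistic of Onatski (2009).

We now outline the proof. In canonical coordinates, $\mathbf H$ and $\tilde{\mathbf Z}\boldsymbol\Pi\tilde{\mathbf Z}^T$ split into the blocks $\begin{pmatrix}1&r_j\\r_j&1\end{pmatrix}$ and $\begin{pmatrix}1&-r_j\\-r_j&1\end{pmatrix}$, together with an identity block. Hence

$$\text{the eigenvalues of }\mathbf D\text{ above one are }\frac{1+r_j}{1-r_j}\ (r_j>0),\text{ with eigenvectors }\mathbf u_j+\mathbf v_j.\tag{1.6}$$

We show that $\varepsilon_n\mathbf D$ is asymptotically diagonal in operator norm. The key is the inequality (2.3), which uses independence to control $\mathbf x$ and $\mathbf y$ separately by the joint matrix $\mathbf H$. It removes the need for any estimate of the extreme eigenvalues of $\mathbf H$. The device of measuring observations against a subsample and then applying a matrix Chernoff bound comes from Cohen et al. (2015).

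# 2 Proof of Theorem 1

The proof has four steps. We write $\mathbf v^{\otimes2}=\mathbf v\mathbf v^T$ and $[n]=\{1,\dots,n\}$, and drop the subscript of $\varepsilon_n,\pi_n,\pi'_n$. The constants $C,c>0$ may change from line to line.

For $I\subset[n]$, let $\bar{\mathbf z}_I$ be the mean of the $\mathbf z_k$ with $k\in I$, and put

$$\mathbf H_I=\sum_{k\in I}(\mathbf z_k-\bar{\mathbf z}_I)^{\otimes2},\qquad\langle\mathbf u,\mathbf v\rangle_I=\mathbf u^T\mathbf H_I^{-1}\mathbf v,\qquad\|\mathbf v\|_I^2=\langle\mathbf v,\mathbf v\rangle_I .$$

The subscript is omitted when $I=[n]$. Note that $\|\mathbf v\|_I^2\le h$ if and only if $\mathbf v^{\otimes2}\preceq h\mathbf H_I$. In particular, $\|\mathbf z_k-\bar{\mathbf z}_I\|_I\le1$ for $k\in I$. For disjoint sets $I$ and $J$,

$$\mathbf H_{I\cup J}\succeq\mathbf H_I+\frac{|I|}{|I|+|J|}\sum_{k\in J}(\mathbf z_k-\bar{\mathbf z}_I)^{\otimes2},\tag{2.1}$$

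with equality if $|J|=1$. Thus $\|\cdot\|_I$ decreases as $I$ grows.

## 2.1 Step 1: Separating the two vectors

In this step we assume only (a), and that $L\ge1$ satisfies $F_{m_0}(L)+G_{m_0}(L)\to0$ in probability.

Fix an integer $B>2/\gamma$ and split $[n]$ into blocks $J_1,\dots,J_B$ of sizes $n/B+O(1)$. Call $I_j=[n-1]\setminus J_j$ the pilot sample of $J_j$, and write $\|\cdot\|_j$ for $\|\cdot\|_{I_j}$. Let $\mathcal G_j$ be the event that $\mathbf H_{I_j}$ is invertible and

$$\|\bar{\mathbf z}_{I_j}\|_j\le3\sqrt L,\qquad P_*(\|\mathbf x\|_j^2>L)+P_*(\|\mathbf y\|_j^2>L)\le\tfrac14 .$$

This event depends only on the pilot sample, and it holds whp. To see this, compare $I_j$ with a subset of size $m_0$, and take $k\in I_j$ outside that subset. Then $\|\mathbf z_k\|_j\le2\sqrt L$ whp, while $\|\mathbf z_k-\bar{\mathbf z}_{I_j}\|_j\le1$.

For $k\in J_j$ put $\omega_k=\|\mathbf x_k\|_j^2\wedge\|\mathbf y_k\|_j^2$. On $\mathcal G_j$ we have, for $I\supset I_j$ and $k\in I\cap J_j$,

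$$\|\bar{\mathbf z}_I\|_I\le4\sqrt L,\qquad\|\tilde{\mathbf z}_k\|_I\le2\sqrt{\omega_k}+5\sqrt L.\tag{2.2}$$

The first bound holds because $\|\bar{\mathbf z}_{I_j}-\bar{\mathbf z}_I\|_I\le1$. The second uses $\tilde{\mathbf z}_k=2\mathbf x_k-\mathbf z_k=\mathbf z_k-2\mathbf y_k$.

Let $K_j=\{k\in J_j:\omega_k>L\}$ and $K=\bigcup_jK_j$. Define the centers

$$\boldsymbol\mu_j=\bar{\mathbf z}_{I_j}-E_*\big(\mathbf y\ \big|\ \|\mathbf y\|_j^2\le L\big),\qquad\boldsymbol\nu_j=\bar{\mathbf z}_{I_j}-E_*\big(\mathbf x\ \big|\ \|\mathbf x\|_j^2\le L\big).$$

On $\mathcal G_j$ both have $\|\cdot\|_j$-norm at most $4\sqrt L$. We claim that whp

$$E_*\frac{(\mathbf x-\boldsymbol\mu_j)^{\otimes2}}{L+\|\mathbf x\|_j^2}+E_*\frac{(\mathbf y-\boldsymbol\nu_j)^{\otimes2}}{L+\|\mathbf y\|_j^2}\preceq\frac{C\log n}{n}\,\mathbf H_{I_j\cup(J_j\setminus K_j)}.\tag{2.3}$$

Condition on a pilot sample in $\mathcal G_j$. The matrices

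$$\mathbf V_k=\frac{(\mathbf z_k-\bar{\mathbf z}_{I_j})^{\otimes2}\,1\{\omega_k\le L\}}{L+\|\mathbf x_k\|_j^2+\|\mathbf y_k\|_j^2},\qquad k\in J_j,$$

are then i.i.d., and $\mathbf V_k\preceq27\,\mathbf H_{I_j}$. By (2.1) their sum is at most $2\mathbf H_{I_j\cup(J_j\setminus K_j)}$. Lemma 1 in the Appendix therefore bounds their conditional mean by the right side of (2.3).

To bound this mean from below, keep only the event $\|\mathbf y_k\|_j^2\le L$. On it the indicator equals one and the denominator is at most $2(L+\|\mathbf x_k\|_j^2)$. Since $\mathbf y_k$ is independent of $\mathbf x_k$, Jensen's inequality in $\mathbf y_k$ shows that the mean is at least $\frac38$ times the first term of (2.3). The second term is treated in the same way. This proves (2.3). The proof also works if a bounded number of indices are deleted from $J_j$.

The upper bound of Lemma 1, together with (2.3), gives whp

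$$\sum_{k\in J_j,\ \|\mathbf x_k\|_j^2\le L}(\mathbf x_k-\boldsymbol\mu_j)^{\otimes2}+\sum_{k\in J_j,\ \|\mathbf y_k\|_j^2\le L}(\mathbf y_k-\boldsymbol\nu_j)^{\otimes2}\preceq CL\log n\ \mathbf H.\tag{2.4}$$

Next we compare the centers. With $P_*$-probability at least $\frac12$, both $\|\mathbf x\|_1^2\le L$ and $\|\mathbf x\|_j^2\le L$. Write $\boldsymbol\mu_j-\boldsymbol\mu_1=(\mathbf x-\boldsymbol\mu_1)-(\mathbf x-\boldsymbol\mu_j)$ on this event and use (2.3), and do the same for $\mathbf y$. This bounds the first two terms in

$$\|\boldsymbol\mu_j-\boldsymbol\mu_1\|^2+\|\boldsymbol\nu_j-\boldsymbol\nu_1\|^2+\|\bar{\mathbf z}-\boldsymbol\mu_1-\boldsymbol\nu_1\|^2\le CL\log n/n.\tag{2.5}$$

For the third term, whp at least $n/2$ indices $k$ occur in both sums of (2.4) for their own block. For each of them,

$$\bar{\mathbf z}-\boldsymbol\mu_1-\boldsymbol\nu_1=(\mathbf x_k-\boldsymbol\mu_1)+(\mathbf y_k-\boldsymbol\nu_1)-(\mathbf z_k-\bar{\mathbf z}).$$

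Summing the tensor squares over these indices and using (2.4) completes the proof of (2.5).

For $k\in J_j$, let $\mathbf w_k=\mathbf x_k-\boldsymbol\mu_j$ if $\|\mathbf x_k\|_j\le\|\mathbf y_k\|_j$, and let $\mathbf w_k=\boldsymbol\nu_j-\mathbf y_k$ otherwise. The two expressions for $\tilde{\mathbf z}_k$ above and (2.5) give

$$\tilde{\mathbf z}_k=(\boldsymbol\mu_1-\boldsymbol\nu_1)+2\mathbf w_k\pm(\mathbf z_k-\bar{\mathbf z})+\boldsymbol\Delta_k,\qquad\|\boldsymbol\Delta_k\|^2\le CL\log n/n.\tag{2.6}$$

Form the matrices with these columns, and multiply by $\mathbf H^{-1/2}$ on the left and by $\boldsymbol\Pi$ on the right. The first term disappears. The third has operator norm at most one, and the fourth has Frobenius norm at most $C\sqrt{L\log n}$. The columns $\mathbf w_k$ with $k\notin K$ are controlled by (2.4). Therefore whp

$$\big\|\mathbf H^{-1/2}\tilde{\mathbf Z}\boldsymbol\Pi-2\mathbf H^{-1/2}\mathbf W_K\boldsymbol\Pi\big\|_{op}\le C\sqrt{L\log n}.\tag{2.7}$$

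Here $\mathbf W=(\mathbf w_1,\dots,\mathbf w_n)$, and the subscript $K$ means that the columns outside $K$ are replaced by zero.

Under the assumptions of Proposition 1, the conditional mean of $|K_j|$ given the pilot sample tends to zero in probability. So $K$ is empty whp, and Proposition 1 follows from (2.7) and (1.6).

## 2.2 Step 2: Reduction to finitely many observations

From now on assume (a)–(c), and take $L=1/(\varepsilon\log^2n)$. Then $\varepsilon L\log n\to0$. We add to $\mathcal G_j$ the bounds of (c) for the pilot sample $I_j$, as well as

$$P_*(\|\mathbf x\|_j^2>L)\ge\pi/2,\qquad P_*(\|\mathbf y\|_j^2>L)\ge\pi'/2 .$$

By (b), (c) and monotonicity of the norms, $\mathcal G_j$ still holds whp.

For fixed $\eta>0$ put $K(\eta)=\{k:\omega_k>\eta/\varepsilon\}$. Conditional first moments give

$$|K|\le(\log n)^C\ \text{whp},\qquad|K(\eta)|=O_P(1),\qquad\varepsilon\max_k\omega_k=O_P(1).\tag{2.8}$$

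Condition on $K_j$ and on all observations in $I=[n]\setminus K_j$. Suppose that $\mathcal G_j$ and (2.3) hold; both events are determined by this information. The vectors $\mathbf x_k,\mathbf y_k$ with $k\in K_j$ are then independent, each conditioned to have squared pilot norm above $L$. Thus, for $k\in K_j$ and any fixed $\mathbf u$ with $\|\mathbf u\|_I=1$, (2.3) bounds the conditional mean of $\langle\mathbf u,\mathbf w_k\rangle_I^2/\omega_k$ by

$$C\log n\Big(\frac1{n\pi}+\frac1{n\pi'}\Big)\le Cn^{-\delta}\log n .$$

Also $\|\mathbf w_k\|_I\le5\sqrt{\omega_k}$. Consider the Gram matrix of the vectors $\mathbf w_k/\sqrt{\omega_k}$, $k\in K_j$, in $\langle\cdot,\cdot\rangle_I$. Its diagonal entries are at most 25. By the last display and (2.8), its off-diagonal part has Frobenius norm $o_P(1)$.

Since $\mathbf H\succeq\mathbf H_I$, it follows that whp $\|\mathbf H^{-1/2}\mathbf W_{K\setminus K(\eta)}\|_{op}\le C\sqrt{\eta/\varepsilon}$.

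Only $O_P(1)$ columns remain. On them $\boldsymbol\Pi$ may be replaced by the identity, and by (2.6) $2\mathbf w_k$ may be replaced by $\tilde{\mathbf z}_k$. We obtain

$$\sqrt\varepsilon\,\big\|\mathbf H^{-1/2}\tilde{\mathbf Z}\boldsymbol\Pi-\mathbf H^{-1/2}\tilde{\mathbf Z}_{K(\eta)}\big\|_{op}\le C\sqrt\eta+o_P(1),\tag{2.9}$$

where $C$ does not depend on $\eta$.

## 2.3 Step 3: Adding one outlying observation

Fix $\eta>0$ and $k\in J_j$. The subscript $-k$ refers to the sample $[n]\setminus\{k\}$. Put

$$d_l=\varepsilon\|\tilde{\mathbf z}_l\|^2,\qquad d_l^{(k)}=\varepsilon\|\tilde{\mathbf z}_l\|_{-k}^2\ \ (l\ne k),\qquad s=\varepsilon\|\mathbf x_k\|_{-k}^2,\qquad s'=\varepsilon\|\mathbf y_k\|_{-k}^2 .$$

We work under the finite measure

$$Q_k(\cdot)=nP\big(\,\cdot\,\cap\mathcal G_j\cap\{\omega_k>\eta/\varepsilon\}\big).$$

In this step $o_Q(1)$ denotes convergence to zero in $Q_k$-measure. The estimates are uniform in $k$, by exchangeability within blocks.

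On $\mathcal G_j$, the conditional probability of $\{\omega_k>\eta/\varepsilon\}$ given the other observations is at most $C_\eta/n$. Hence $Q_k\le C_\eta P$ on events that do not involve $\mathbf z_k$. In particular, outside an event of $Q_k$-measure $o(1)$, (2.3) holds with $\mathbf H_{-k}$ on the right. By (c), the variables $\varepsilon\|\mathbf x_k\|_j^2\ge s$ and $\varepsilon\|\mathbf y_k\|_j^2\ge s'$ are tight under $Q_k$.

Let $\mathbf u$ be any function of $\mathbf y_k$ and of the other observations with $\|\mathbf u\|_{-k}\le1$. Integrating first in $\mathbf x_k$, over the event where (2.3) holds, gives

$$\int\frac{\langle\mathbf u,\mathbf x_k-\boldsymbol\mu_j\rangle_{-k}^2}{L+\|\mathbf x_k\|_j^2}\,dQ_k\le C_\eta\pi'\log n\to0 .$$

Since $\varepsilon\|\boldsymbol\mu_j\|_j^2\to0$, we conclude that

$$\sqrt\varepsilon\,\langle\mathbf u,\mathbf x_k\rangle_{-k}=o_Q(1).\tag{2.10}$$

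The same holds with $\mathbf x_k$ and $\mathbf y_k$ interchanged. In particular, $\varepsilon\langle\mathbf x_k,\mathbf y_k\rangle_{-k}=o_Q(1)$.

Let $\hat{\mathbf z}=\mathbf z_k-\bar{\mathbf z}_{-k}$. By (2.1) and the Sherman–Morrison formula,

$$\langle\mathbf u,\mathbf v\rangle=\langle\mathbf u,\mathbf v\rangle_{-k}-\frac{\langle\mathbf u,\hat{\mathbf z}\rangle_{-k}\langle\mathbf v,\hat{\mathbf z}\rangle_{-k}}{\frac n{n-1}+\|\hat{\mathbf z}\|_{-k}^2}.\tag{2.11}$$

By (2.2), $\varepsilon\|\bar{\mathbf z}_{-k}\|_{-k}^2\to0$. So $\varepsilon\|\hat{\mathbf z}\|_{-k}^2$ and $\varepsilon\|\tilde{\mathbf z}_k\|_{-k}^2$ both equal $s+s'+o_Q(1)$, while $\varepsilon\langle\tilde{\mathbf z}_k,\hat{\mathbf z}\rangle_{-k}=s-s'+o_Q(1)$. Therefore

$$d_k=\frac{4ss'}{s+s'}+o_Q(1),\tag{2.12}$$

with $0/0=0$. Indeed, on $\{s+s'\ge\theta\}$ this follows from (2.11), for every $\theta>0$. On the complement, $d_k$ and the fraction are both at most $2\theta$.

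Now consider the other observations. Apply (2.2) with $I=[n-1]$, together with (2.8) and exchangeability. This shows that $\max_ld_l^{(k)}$ and $\#\{l:d_l^{(k)}>\theta'\}$ are tight for each $\theta'>0$, under $P$ and hence under $Q_k$. For the indices with $d_l^{(k)}>\theta'$, use (2.10) with $\mathbf u=\tilde{\mathbf z}_l/\|\tilde{\mathbf z}_l\|_{-k}$, and then (2.11). For the remaining indices, use $d_l\le d_l^{(k)}\le\theta'$ and the Cauchy–Schwarz inequality. As $\theta'$ is arbitrary, for every $\theta>0$,

$$1\{d_k>\theta\}\max_{l\ne k}\Big(|d_l-d_l^{(k)}|+\varepsilon|\langle\tilde{\mathbf z}_k,\tilde{\mathbf z}_l\rangle|\Big)=o_Q(1).\tag{2.13}$$

The factor $n$ in the definition of $Q_k$ allows a union bound over $k$. When $d_k\le\theta$ we use the Cauchy–Schwarz inequality again. It follows that $\varepsilon\langle\tilde{\mathbf z}_k,\tilde{\mathbf z}_l\rangle\to0$ in probability, simultaneously for all distinct $k,l\in K(\eta)$.

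By (2.2) and (2.8), $\max_kd_k=O_P(1)$, and whp $d_k\le C\eta$ for all $k\notin K(\eta)$. Letting $n\to\infty$ and then $\eta\to0$ in (2.9), we obtain

$$\big\|\varepsilon\mathbf D-\mathrm{diag}(d_1,\dots,d_n)\big\|_{op}\to0\quad\text{in probability.}\tag{2.14}$$

## 2.4 Step 4: The Poisson limit

We use the characterization of the Poisson law by the addition of one point, as in Chen (1975).

Given the observations other than the $k$th, the variables $s$ and $s'$ are independent. By (b), $n$ times the conditional probability of $\{s>w,\ s'>w'\}$ converges in probability to $\kappa w^{-a}w'^{-b}$. On $\mathcal G_j$ it is bounded. Let $\Lambda$ be the image of the limiting measure under $(s,s')\mapsto4ss'/(s+s')$. A beta integral gives

$$\Lambda\big([4/v,\infty)\big)=\kappa\iint_{u,u'>0,\ u+u'\le v}ab\,u^{a-1}u'^{\,b-1}\,du\,du'=\kappa C_{a,b}v^{a+b}.\tag{2.15}$$

Let $f$ be bounded, Lipschitz and zero near the origin. Choose $\eta$ so small that, on $\mathcal G_j$ and for large $n$, both $f(d_k)$ and $f(4ss'/(s+s'))$ vanish unless $\omega_k>\eta/\varepsilon$. This is possible by (2.2) and the bound $s\wedge s'\le\varepsilon\omega_k$. Then (2.12) and bounded convergence yield

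$$nE\big[1_{\mathcal G_j}f(d_k)\Phi\big]=E\Phi\int f\,d\Lambda+o(1),\qquad k\in J_j,\tag{2.16}$$

uniformly over $[0,1]$-valued functions $\Phi$ of the other observations.

Put $\Xi=\sum_lf(d_l)$ and $\Xi^{(k)}=\sum_{l\ne k}f(d_l^{(k)})$. We first show that $\Xi-\Xi^{(n)}\to0$ in probability. The pilot samples lie in $[n-1]$, and (b) holds for $m=n-2$. So (2.16) with $\Phi=1$ is also valid with $d_k^{(n)}$ in place of $d_k$, for $k<n$. If $f$ is increasing, the nonnegative variable

$$\sum_j\ \sum_{k\in J_j,\,k<n}1_{\mathcal G_j}\big(f(d_k^{(n)})-f(d_k)\big)$$

therefore has mean $o(1)$. Also $f(d_n)=0$ whp. This proves the assertion for increasing $f$. By taking differences, it holds for every Lipschitz $f$ with compact support in $(0,\infty)$.

Now let $f\ge0$ be such a function, and put $\varphi_n(\theta)=Ee^{-\theta\Xi}$ for $\theta>0$. Since $\Xi e^{-\theta\Xi}$ is bounded and the events $\mathcal G_j$ hold whp,

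$$-\varphi_n'(\theta)=\sum_j\sum_{k\in J_j}E\big[1_{\mathcal G_j}f(d_k)e^{-\theta\Xi}\big]+o(1).$$

By (2.13), $\Xi$ may be replaced in the $k$th term by $f(d_k)+\Xi^{(k)}$. The variable $\Xi^{(k)}$ has the same law as $\Xi^{(n)}$. So (2.16) gives

$$-\varphi_n'(\theta)=\varphi_n(\theta)\int fe^{-\theta f}d\Lambda+o(1).$$

The variables $\Xi$ are tight, by (2.2) and (2.8). The Laplace transform of any limit in law satisfies this differential equation exactly, and so equals $\exp\{-\int(1-e^{-\theta f})d\Lambda\}$. Hence $\sum_k\delta_{d_k}$ converges to the Poisson process on $(0,\infty)$ with intensity $\Lambda$.

Since $\max_kd_k$ is tight, the order statistics $d_{(1)}\ge d_{(2)}\ge\cdots$ converge jointly to the ordered points of this process. These points are positive and distinct. By (2.14) and (1.6),

$$\varepsilon\,\frac{1+r_j}{1-r_j}=d_{(j)}+o_P(1)=\varepsilon D_{k_jk_j}+o_P(1).$$

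Thus $r_j\to1$ and $(1-r_j^2)/\varepsilon=4/d_{(j)}+o_P(1)$. With (2.15), this proves (1.1) and the first part of (1.2).

Because the limiting points are distinct, (2.14) also shows that the $j$th unit eigenvector of $\mathbf D$ is within $o_P(1)$ of the $k_j$th coordinate vector, up to sign. This eigenvector is proportional to $\mathbf u_j+\mathbf v_j$, and $|\mathbf u_j-\mathbf v_j|^2=2(1-r_j)\to0$. This completes the proof of Theorem 1. $\square$

# 3 Proof of Theorem 2

Define $\ell_n,\ell'_n,a_0,b_0,S,S',\sigma,\tau$ as in the theorem, for all $\alpha,\beta>0$. By affine invariance, we may take the coordinates of $\mathbf x$ and $\mathbf y$ to be copies of $\xi_n=\xi/\ell_n$ and $\zeta_n=\zeta/\ell_n'$. Every statement below about $\xi$ has an analogue for $\zeta$.

We use standard facts on regular variation (Feller (1971), Sections VIII.9, XIII.6 and XVII.5). First, $\ell_n^2=n^{1/a_0+o(1)}$, and

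$$\psi_n(u):=n\big(1-Ee^{-u\xi_n^2}\big)\to u^{a_0}$$

uniformly on bounded subsets of $[0,\infty)$. Second, for $1\le v\le n^C$,

$$nE\big[(\xi_n^2/v)\wedge1\big]\le2\psi_n(1/v)\le2,\qquad n\big|E\xi_n1\{\xi_n^2\le v\}\big|\le n^{o(1)}\sqrt v.\tag{3.1}$$

The last bound follows from Karamata's theorem, using $E\xi=0$ when $\alpha>1$. Third, for $\theta>0$,

$$q_n(v):=nP(\xi_n^2>v)=n^{1-(a\vee1)-a\theta+o(1)}\qquad\text{if }v=n^{\theta+o(1)}.\tag{3.2}$$

## 3.1 Step 1: Two estimates for quadratic forms

Let $\mathbf h$ have at most $n$ independent coordinates. Those in a set $I$ are copies of $\xi_n$, and the others are copies of $\zeta_n$. We claim that, uniformly over deterministic $\mathbf M$ with $0\preceq\mathbf M\preceq C\mathbf I$, the Lévy distance tends to zero between the laws of

$$\mathbf h^T\mathbf M\mathbf h\qquad\text{and}\qquad\Big(\frac1n\sum_{k\in I}M_{kk}^{a_0}\Big)^{1/a_0}S+\Big(\frac1n\sum_{k\notin I}M_{kk}^{b_0}\Big)^{1/b_0}S'.\tag{3.3}$$

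Replace the coordinates with $h_k^2>v$ by zero, where $v$ is a large constant. By (3.1), this changes $\mathbf h$ with small probability. The truncated vector has a mean of Euclidean length $o(1)$, and its coordinates have variance $O(1/n)$. After centering, the off-diagonal part of the form has variance $O(n^{-2}\mathrm{tr}\,\mathbf M^2)=O(1/n)$. Hence $\mathbf h^T\mathbf M\mathbf h-\sum_kM_{kk}h_k^2\to0$ in probability. The sum over $k\in I$ has Laplace transform $\prod_{k\in I}(1-\psi_n(uM_{kk})/n)$, and similarly for $k\notin I$. This proves the claim.

Next let $\mathbf h$ consist of $n$ copies of $\xi_n$, and let $\mathbf N$ be a deterministic orthogonal projection of rank at least $cn$. We claim that

$$P(\mathbf h^T\mathbf N\mathbf h\le1/u)\le C\exp(-cu^{a_0/2}),\qquad1\le u\le n^{1/4}.\tag{3.4}$$

Let $\phi_n$ be the characteristic function of $\xi_n$. The symmetrization of $\xi$ is attracted, with norming $\ell_n$, to a symmetric stable law of index $2a_0$. So $1-|Ee^{iu\xi}|^2$ is regularly varying at zero with index $2a_0$. Lemma 2 then gives $|\phi_n(w)|\le\exp(-c|w|^{a_0}/n)$ for $1\le|w|\le n^{1/4}$. With a standard Gaussian vector $\mathbf g$,

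$$Ee^{-u\mathbf h^T\mathbf N\mathbf h/2}=E\prod_k\phi_n\big(\sqrt u\,(\mathbf N\mathbf g)_k\big).$$

A fixed positive fraction of the variances $N_{kk}$ are bounded away from zero. Take a nonzero Lipschitz function $0\le\chi\le1$ supported in $[1,2]$. Then $\sum_k\chi((\mathbf N\mathbf g)_k)$ has mean at least $cn$ and Lipschitz constant $O(\sqrt n)$ in $\mathbf g$. By Gaussian concentration, except with probability $e^{-cn}$, at least $cn$ coordinates of $\mathbf N\mathbf g$ lie in $[1,2]$. The expectation above is therefore at most $\exp(-cu^{a_0/2})+e^{-cn}$, which implies (3.4).

## 3.2 Step 2: The diagonal of the inverse matrix

Let $\mathbf R=\mathbf H^{-1}$, and let $\mathbf h_i^T$ be the $i$th row of $\mathbf Z$. Then $1/R_{ii}=\mathbf h_i^T\mathbf N_i\mathbf h_i$, where $\mathbf N_i$ projects onto the orthogonal complement of $\mathbf 1$ and the other rows. By (3.4), whp $\mathbf H$ is invertible and

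$$\max_iR_{ii}\le(\log n)^C.\tag{3.5}$$

Moreover, $R_{ii}\wedge n^{1/4}$ has bounded moments of every order. In particular, $\mathrm{tr}\,\mathbf R=O_P(n)$.

We show that $\frac1n\sum_{i\le p_1}R_{ii}^q$ converges in probability to a finite constant for every $q>0$, and that

$$\frac1n\sum_{i\le p_1}R_{ii}^a\to c_1^{a_0-a}\sigma^a.\tag{3.6}$$

We combine the perturbation of Yang and Pan (2012) with the fixed point method of Ben Arous and Guionnet (2008) and Belinschi, Dembo and Guionnet (2009). For $t>0$ let

$$\mathbf R^t=(\mathbf Z\mathbf Z^T+t\mathbf I)^{-1},\quad\mathbf N^t=t(\mathbf Z^T\mathbf Z+t\mathbf I)^{-1},\quad U_1=\frac1n\sum_{i\le p_1}(R_{ii}^t)^{a_0},\quad V_1=\frac1n\sum_k(N_{kk}^t)^{a_0}.$$

Define $U_2$ and $V_2$ in the same way, with $i>p_1$ and exponent $b_0$.

Deleting a column of $\mathbf Z$ changes $\mathbf R^t$ by at most $1/t$ in trace norm. Deleting a row changes $\mathbf N^t$ by at most one in trace norm. Approximating the powers uniformly by Lipschitz functions, we see that the corresponding averages change by $o(1)$. By the Efron–Stein inequality, they also differ from their means by $o_P(1)$. The Schur complement formula gives

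$$R^t_{ii}=\frac1{t+\mathbf h_i^T\mathbf N^t_{(i)}\mathbf h_i},\qquad N_{kk}^t=\frac1{1+\mathbf z_k^T\mathbf R^t_{(k)}\mathbf z_k},$$

where the subscripts indicate the deleted row or column. By (3.3), every limit point of the four means, denoted by the same letters, satisfies

$$U_1=c_1E\big(t+V_1^{1/a_0}S\big)^{-a_0},\qquad V_1=E\big(1+U_1^{1/a_0}S+U_2^{1/b_0}S'\big)^{-a_0},$$

and the analogous equations for $U_2,V_2$. Also $V_1,V_2\in[1-c_1-c_2,1]$, because $\mathrm{tr}\,\mathbf N^t\ge n-p$.

Now let $t\to0$. Since $ES^{-a_0}=1/\Gamma(1+a_0)$, every limit point satisfies $\Gamma(1+a_0)U_1V_1=c_1$. For $h,\lambda>0$ we have the identity

$$\Gamma(1+a_0)\lambda^{a_0}E(h+\lambda S)^{-a_0}=a_0\lambda^{a_0}\int_0^\infty v^{a_0-1}e^{-hv-(\lambda v)^{a_0}}dv=E\frac{\lambda S}{h+\lambda S}.$$

Apply it conditionally on $S'$, with $\lambda=U_1^{1/a_0}$ and $h=1+U_2^{1/b_0}S'$, and argue symmetrically for the second index. We find that $(U_1^{1/a_0},U_2^{1/b_0})$ solves (1.4). By uniqueness, $V_1$ tends to

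$$V=\frac{c_1}{\Gamma(1+a_0)\sigma^{a_0}}.$$

Let $\mathbf N$ project onto the orthogonal complement of $\mathbf 1$ and all rows of $\mathbf Z$. Then $\mathbf N\preceq\mathbf N^t$ and $\mathrm{tr}(\mathbf N^t-\mathbf N)\le1+t\,\mathrm{tr}\,\mathbf R$. Letting $n\to\infty$ and then $t\to0$, we get $\frac1n\sum_kN_{kk}^{a_0}\to V$ in probability.

The same limit holds for the projection $\mathbf N_{1,2}$ defined without the first two rows. The matrix $\mathbf N_{1,2}-\mathbf N_1$ is a projection of rank at most one, independent of $\mathbf h_1$. By (3.3), its quadratic form in $\mathbf h_1$ tends to zero in probability, and likewise for the second row.

Applying (3.3) to $\mathbf N_{1,2}$, we conclude that $(1/R_{11},1/R_{22})$ converges in law to two independent copies of $V^{1/a_0}S$. Exchangeability and the moment bounds now give, in probability,

$$\frac1n\sum_{i\le p_1}R_{ii}^q\to c_1E\big(V^{1/a_0}S\big)^{-q}.$$

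For $q=a\le1$ the limit is $\sigma^a$. For $q=a>1$ we have $S=1$, and the limit is $c_1(\sigma/c_1)^a$. This proves (3.6).

## 3.3 Step 3: The tails of the Mahalanobis distances

Choose $\gamma>0$ with $c_1+c_2<1-\gamma$. Let $m\in\{m_0,n-2,n-1\}$, and now write $\mathbf R=\mathbf H_m^{-1}$. Step 2 applies to each of these sample sizes, with different limiting constants when $m=m_0$. Fix $0<\theta_1<\theta_2$. We claim that

$$F_m(v)=q_n(v)\Big(\frac1n\sum_{i\le p_1}R_{ii}^a+o_P(1)\Big)\qquad\text{uniformly for }n^{\theta_1}\le v\le n^{\theta_2}.\tag{3.7}$$

We work on the event where (3.5) holds and $\frac1n\sum_{i\le p_1}R_{ii}^{3a}\le C$. Put $\rho=\theta_1/10$ and $v_0=vn^{-\rho}$. Write $\mathbf x=\mathbf x'+\mathbf x''$, where $\mathbf x'$ keeps the coordinates whose squares are at most $v_0$.

In the norm defined by $\mathbf R$, the vector $\mathbf x'$ is a sum of independent vectors of length at most $n^{o(1)}\sqrt{v_0}$. By (3.1), their mean squared lengths add up to at most $n^{o(1)}v_0$, and $E_*\mathbf x'$ has length at most $n^{o(1)}\sqrt{v_0}$. Lemma 3 and Markov's inequality show that $P_*(\mathbf x'^T\mathbf R\mathbf x'>vn^{-\rho/2})$ decays faster than every power of $n$.

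The vector $\mathbf x''$ has two or more nonzero coordinates with probability at most $q_n(v_0)^2$. By (3.2), this is $o(q_n(v))$. If its only nonzero coordinate is $x_i$, then $\mathbf x''^T\mathbf R\mathbf x''=R_{ii}x_i^2$. Moreover, $R_{ii}x_i^2>v/2$ forces $x_i^2>v_0$ for large $n$. Consequently $F_m(v)$ lies between two expressions of the form

$$(1+o(1))\sum_{i\le p_1}P_*\big(R_{ii}x_i^2>(1\pm o(1))v\big)+o(q_n(v)).$$

By Lemma 2, the $i$th probability divided by $q_n(v)/n$ is at most $C(R_{ii}^{a/2}\vee R_{ii}^{2a})$. This ratio equals $R_{ii}^a+o(1)$ uniformly for $R_{ii}$ in compact subsets of $(0,\infty)$. The bound on $\sum_iR_{ii}^{3a}$ controls the large values of $R_{ii}$, and (3.7) follows. The same argument applies to $G_m$, with $q_n'(v)=nP(\zeta_n^2>v)$.

Suppose that $(a\vee1)+(b\vee1)<3$. By (3.2),

$$\varepsilon_n=n^{-\frac{3-(a\vee1)-(b\vee1)}{a+b}+o(1)}.$$

Put $\pi_n=c_1^{a_0-a}\sigma^aq_n(1/\varepsilon_n)$ and $\pi_n'=c_2^{b_0-b}\tau^bq_n'(1/\varepsilon_n)$. These sequences decay polynomially, and $n\pi_n\pi_n'\to\kappa$. Assumption (b) follows from (3.6) and (3.7). Assumption (c) follows from (3.7) and Lemma 2. Theorem 1 now gives (1.1) and (1.2), and hence (1.5).

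Suppose instead that $(a\vee1)+(b\vee1)\ge3$. By (3.7) and (3.2), Proposition 1 applies with $L=n^\theta$ for every $\theta>0$. So $1-r_1^2\ge n^{-2\theta}$ whp, which gives (1.5) in this case too. $\square$

# 4 Proof of Theorem 3

We may take $\mathbf x=\xi\mathbf g/\sqrt n$ and $\mathbf y=\zeta\mathbf g'/\sqrt n$. Choose $h>0$ with $P(|\xi|\wedge|\zeta|\ge h)>c_1+c_2$. Except with probability $e^{-cn}$, at least $p+cn$ observations have $|\xi_k|\wedge|\zeta_k|\ge h$.

Given the scales, the matrix of these observations has the law of $h\mathbf G/\sqrt n+\mathbf A$, where $\mathbf G$ is standard Gaussian and independent of $\mathbf A$. Centering amounts to multiplying on the right by an orthonormal basis of $\mathbf 1^\perp$, which keeps $\mathbf G$ standard Gaussian. Lemma 4 thus gives $\mathbf H\succeq c\mathbf I$, except with probability $Ce^{-cn}$. Hence whp this bound also holds for all $n$ samples with one observation deleted.

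Let $\mathbf R=(\mathbf Z\mathbf Z^T)^{-1}$, and put $\sigma_n=\frac1n\sum_{i\le p_1}R_{ii}$ and $\tau_n=\frac1n\sum_{i>p_1}R_{ii}$. These are bounded whp. They change by $O(1/n)$ if an observation is deleted or if $\mathbf R$ is replaced by $\mathbf H^{-1}$.

They are also bounded away from zero whp. Indeed, the first diagonal block of $\mathbf R$ dominates $(\mathbf X\mathbf X^T)^{-1}$. Splitting the observations according to the size of $|\xi_k|$ shows that whp $\mathbf X\mathbf X^T$ is a matrix of bounded norm plus a matrix of rank at most $p_1/2$. The same argument applies to $\tau_n$.

We now use a leave-one-out computation, as in El Karoui (2009). Let $\mathbf R_{(k)}$ be $\mathbf R$ computed without the $k$th observation. By concentration of Gaussian quadratic forms, uniformly in $k$,

$$\mathbf x_k^T\mathbf R_{(k)}\mathbf x_k=\xi_k^2(\sigma_n+o_P(1)),\quad\mathbf y_k^T\mathbf R_{(k)}\mathbf y_k=\zeta_k^2(\tau_n+o_P(1)),\quad\mathbf x_k^T\mathbf R_{(k)}\mathbf y_k=\xi_k\zeta_k\,o_P(1).$$

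Taking the trace of the first diagonal block of $\mathbf R\mathbf Z\mathbf Z^T=\mathbf I$ gives

$$\frac{p_1}n=\frac1n\sum_k\frac{\mathbf x_k^T\mathbf R_{(k)}\mathbf z_k}{1+\mathbf z_k^T\mathbf R_{(k)}\mathbf z_k}=\frac1n\sum_k\frac{\sigma_n\xi_k^2}{1+\sigma_n\xi_k^2+\tau_n\zeta_k^2}+o_P(1).$$

The second block gives the analogous equation. By the uniform law of large numbers and uniqueness in (1.4), $(\sigma_n,\tau_n)\to(\sigma,\tau)$ in probability.

Choose $\gamma$ as in Section 3.3. For $m\in\{m_0,n-2,n-1\}$ we have $\mathbf x^T\mathbf H_m^{-1}\mathbf x=\xi^2\Theta_m$. Under $P_*$, the variable $\Theta_m$ is independent of $\xi$, and whp $\Theta_m\le C|\mathbf g|^2/n$. So $\Theta_m$ has bounded $P_*$-moments, and $P_*(\Theta_m>\log n)\le e^{-cn}$. For $m=n-1$ and $m=n-2$, it concentrates at $\sigma$.

Since $\varepsilon_n=n^{-1/(a+b)+o(1)}$, Lemma 2 and uniform integrability give (b) and (c) with

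$$\pi_n=\sigma^aP(\xi^2>1/\varepsilon_n),\qquad\pi_n'=\tau^bP(\zeta^2>1/\varepsilon_n).$$

Theorem 1 completes the proof. $\square$

# 5 Conclusion

Under the tail assumptions of Theorem 1, the largest canonical correlations of two independent samples are produced by single observations and have a Poisson limit. These observations can be read off the diagonal of $\mathbf D$. For i.i.d. regularly varying entries with dimensions as in (1.3), this covers every pair of tail indices for which $r_1$ approaches one at a polynomial rate. When $(\alpha\vee2)+(\beta\vee2)\ge6$, we have shown only that no polynomial rate occurs. The case $c_1+c_2\ge1$ and the behavior under dependent alternatives are not treated here.

# 6 Appendix

**Lemma 1** (Tropp (2012)). *Let $\mathbf V_k$ be finitely many independent $p\times p$ random matrices with $0\preceq\mathbf V_k\preceq\mathbf A$, where $\mathbf A\succ0$ is deterministic and $p\le n$. With probability at least $1-2/n$,*

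$$\tfrac12\sum_kE\mathbf V_k-2\log n\,\mathbf A\preceq\sum_k\mathbf V_k\preceq2\sum_kE\mathbf V_k+2\log n\,\mathbf A.$$

To obtain this form, reduce to $\mathbf A=\mathbf I$. Corollary 3.3 of that paper states that $E\,\mathrm{tr}\,e^{\mathbf M+\mathbf V}\le\mathrm{tr}\,e^{\mathbf M+\log Ee^{\mathbf V}}$ for symmetric matrices, with $\mathbf M$ deterministic. Its Lemma 5.8 gives $\log Ee^{\theta\mathbf V_k}\preceq(e^\theta-1)E\mathbf V_k$. Hence

$$E\,\mathrm{tr}\exp\Big(\theta\sum_k\mathbf V_k-(e^\theta-1)\sum_kE\mathbf V_k\Big)\le p.$$

Now take $\theta=\pm1$ and use Markov's inequality.

**Lemma 2** (Theorems 1.5.2 and 1.5.6 of Bingham, Goldie and Teugels (1987)). *Let $f$ be regularly varying at infinity with index $\rho$. Then $f(wv)/f(v)\to w^\rho$ as $v\to\infty$, uniformly for $w$ in compact subsets of $(0,\infty)$. For each $\eta>0$ there is $v_0$ such that*

$$f(wv)/f(v)\le2\big(w^{\rho+\eta}\vee w^{\rho-\eta}\big)\qquad\text{whenever }v,\,wv\ge v_0.$$

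**Lemma 3** (Theorem 6.20 of Ledoux and Talagrand (1991)). *For independent centered random vectors $\mathbf h_i$ in a Hilbert space and $q\ge2$,*

$$E\Big\|\sum_i\mathbf h_i\Big\|^q\le C_q\Big[\Big(\sum_iE\|\mathbf h_i\|^2\Big)^{q/2}+E\max_i\|\mathbf h_i\|^q\Big].$$

**Lemma 4** (Gaussian case of Tikhomirov (2016)). *For every $\eta>0$ there is $c>0$ with the following property. Let $m$ be large and $m\ge(1+\eta)p$. Let $\mathbf G$ be a $p\times m$ standard Gaussian matrix, and let $\mathbf A$ be any deterministic $p\times m$ matrix. Then*

$$P\big(s_{\min}(\mathbf G+\mathbf A)\le c\sqrt m\big)\le e^{-cm}.$$
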